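\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\overline{\mathcal{L}}}
\newcommand{\by}{\overline{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CovBoost}{\texttt{CovBoost}}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}
\title{CovBoost: Optimal Adaptive Bagging for\\ Learning from Aggregate Responses}
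\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how well a model can be trained when each response is replaced by the mean response of its bag and the learner is otherwise unchanged.
A curator splits $n$ samples into disjoint bags of size at least $k$ over $T$ rounds, seeing only the means of earlier bags.
For model classes with $N$ level sets on the data, where $\log n\lesssim\log N\lesssim n/k$, we prove that the minimax excess loss is
\[
\Theta\big((k\log N/n)^{\beta_T}\big),\qquad \beta_T=\frac{2^{T-1}-1}{2^T-1},
\]
with constants independent of $T$.
Thus one round gives no guarantee, two rounds give consistency, and about $\log\log(n/(k\log N))$ rounds are necessary and sufficient for the square-root rate.
The upper bound needs no prior and no statistical model, and one bagging serves all losses of bounded variation.
We also give efficient fully adaptive curators.
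When Laplace noise is added for $\eps$-label differential privacy, we show that the minimax rate is the same with $k+\eps^{-2}$ in place of $k$.
\end{abstract}

\section{Introduction}

A supervised learner normally sees a response $y_i$ next to each feature vector $x_i$.
When the responses are sensitive, as with diagnoses, votes or purchases, a common compromise is \emph{learning from aggregate responses}.
The samples are divided into \emph{bags}, and only the mean response of each bag is released.

The simplest way to use such data is to write the bag mean in place of each response and run existing training code.
This minimizes the \emph{event-level loss}, and the training system does not have to know about the bags.
The drawback is bias.
With random bags of size $k$, a linear model shrinks by a factor of about $k$, however many samples there are~\citep{JCMBF,JFM}.

Javanmard, Fahrbach and Mirrokni~\citep{JFM} proposed to remove this bias by choosing the bags.
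For well-specified linear models, they showed that the bias vanishes if the samples are sorted by their true expected responses.
These are unknown, so their \texttt{PriorBoost} algorithm runs in $T$ rounds and sorts by the predictions of the previous model.
In their experiments it reaches the quality of training on individual responses, while one round of random bagging does not.

Their work raises a basic question.
Can a curator that sees only bag means make the aggregate dataset as good for training as the original, for arbitrary data, models and losses?
If so, how many samples and how many rounds does it need?
We answer both questions, with upper and lower bounds that match up to absolute constants.

\subsection{Problem statement}

The features $x_1,\dots,x_n$ are public and the responses $y\in[0,1]^n$ are hidden. Both are arbitrary.
Fix $k\ge2$.
In each of $T$ rounds, a randomized \emph{curator} submits some bags $B\subseteq[n]$ with $|B|\ge k$, and then receives their mean responses.
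The bags from all rounds must form a partition of $[n]$.
In particular, no sample is queried twice or discarded.
Let $\by_i$ be the mean response of the bag containing $i$.

Let $\cF$ be a class of real-valued models.
We measure its size by the number $N$ of distinct \emph{level sets} $\{i:f(x_i)\ge\tau\}$, for $f\in\cF$ and $\tau\in\R$.
A finite class has $N\le(n+1)|\cF|$.
If the level sets have VC dimension $d$, then $\log N\le d\log(en)$.

A loss is \emph{admissible} if $\ell(y,a)=\ell_0(a)+y\,\ell_1(a)$, where $\ell_1$ has total variation at most $1$ on the set of possible predictions.
Losses for binary labels are extended linearly to fractional labels.
Up to scaling and to terms that depend only on $y$, this covers the zero-one and cost-sensitive losses, and also the squared, logistic, Poisson and hinge losses with bounded scores.
The true loss and the event-level loss are
\[
\cL(f)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)),\qquad \bL(f)=\frac1n\sum_{i=1}^n\ell(\by_i,f(x_i)).
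\]
The learner returns a minimizer $\hat f$ of $\bL$ over $\cF$, with ties broken arbitrarily.
The best achievable excess loss is
\[
\Reg_T(n,k,N)=\sup_{x,\,\cF}\ \inf_{\text{curator}}\ \sup_{y,\,\ell}\ \E\Big[\cL(\hat f)-\inf_{f\in\cF}\cL(f)\Big],
\]
where $\cF$ has at most $N$ level sets, the curator uses $T$ rounds, and $\ell$ is admissible.
For i.i.d.\ data, an upper bound on the excess loss gives a bound on the excess population risk after adding the usual generalization error of $\cF$.

\subsection{Overview of our approach and contributions}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $\beta_T=(2^{T-1}-1)/(2^T-1)$.
There is an absolute constant $C$ such that, for all $T\ge1$, $k\ge2$ and $C\log n\le\log N\le n/(Ck)$,
\[
\frac1C\Big(\frac{k\log N}{n}\Big)^{\beta_T}\le\Reg_T(n,k,N)\le C\Big(\frac{k\log N}{n}\Big)^{\beta_T}.
\]
\end{thm}

The exponents are $0,\frac13,\frac37,\frac7{15},\dots$, and they increase to $\frac12$.

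Our curators do not try to predict the responses.
Aggregation changes the loss of a model only through within-bag covariances between the responses and functions of the model's predictions.
Such a covariance vanishes if that function is constant on the bag, whatever the responses are.
We therefore sort the samples along the direction in which the most covariance has been lost so far.
To measure what is lost, we take $2k$ neighbors in the sorted order and split them at random into two bags.
The difference of the two means gives an unbiased estimate of every covariance on these $2k$ samples.
Both bags remain homogeneous in the sorting direction, so no bags are sacrificed to exploration.

\begin{itemize}
\item {\bf Linear models without a prior.}
Section~\ref{sec:linear} gives a polynomial-time curator with no tuning parameters.
It makes event-level training consistent for generalized linear models (GLMs) with strongly convex objectives, even under misspecification.

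\item {\bf Arbitrary models and losses.}
Section~\ref{sec:general} reduces all admissible losses to one measure of distortion.
It gives a curator that runs in polynomial time with a training oracle and is optimal up to a factor $\sqrt{\log n}$.

\item {\bf The value of each round.}
Section~\ref{sec:lower} proves the lower bound in Theorem~\ref{thm:main}.
It covers curators that use the features and choose the sizes of their bags and rounds adaptively.

\item {\bf An optimal algorithm for every $T$.}
Section~\ref{sec:alg} presents \CovBoost, which attains the upper bound with high probability for all admissible losses at once.

\item {\bf Label differential privacy.}
Section~\ref{sec:dp} shows that with Laplace noise, both bounds hold with $k+\eps^{-2}$ in place of $k$.
\end{itemize}

\subsection{Other related work}

Earlier guarantees for curated bags need information or structure that we do not assume.
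The bounds in~\citep{JFM} need a well-specified model and a bagging close to the one given by the true model.
Agarwal et al.~\citep{AMSR} study linear models and GLMs with an aggregator that may see individual labels, and they also analyze label-agnostic bags for the bag-level loss.
Chen et al.~\citep{CFKM} obtain lossless training of additive models by grouping on categorical features, with a separate partition for each group of features.

For random bags, a line of work changes the loss to remove the bias~\citep{Easy,LCJM,BDGKKS,ADGKK}.
The best general bound we know of is due to Applebaum et al.~\citep{ADGKK}.
They obtain excess risk $O(\sqrt{k\log|\cF|/n})$ on i.i.d.\ data by running a tournament on a debiased bag-level loss.
We reach this rate, for classes of at least polynomial size, with the unmodified event-level loss on arbitrary data.
Our covariance estimate is a finite-population relative of their centered estimator.

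We borrow several ideas.
That small conditional covariances control many losses at once is the principle behind multicalibration and omniprediction~\citep{HKRR,GKRSW,GHKRW}; see~\citep{OKK} for losses of bounded variation.
Those works use individual labels.
So does the work of Boedihardjo et al.~\citep{BSV} on covariance loss, where the groups are formed from complete records.
Our curators are approachability strategies~\citep{Blackwell,ABH}.
Feedback that is aggregated over groups also appears in anonymous bandits~\citep{EMS}.
Our exponents, the shape of our schedule, and our pigeonhole argument over rounds come from batched bandits~\citep{PRCS,GHRZ}.
The lower bound uses soft covering in the high-probability form of Cuff~\citep{Cuff}; we prove the version we need.

\section{Warm-up: Linear regression and GLMs}\label{sec:linear}

For $S\subseteq[n]$, we write $\Avg_S$, $\Cov_S$ and $\Var_S$ for the mean, covariance and variance under a uniform index in $S$.
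The letters $c$ and $C$ denote positive absolute constants that may change between lines.

All our curators work in $M=n/(2k)$ \emph{steps}.
Before step $j$, the unused samples form a \emph{pool} $R_j$ of size $2kr_j$, where $r_j=M-j+1$.
The curator removes a \emph{block} $U_j\subseteq R_j$ of size $2k$ and splits it uniformly at random into two bags of size $k$.
We assume that $2k$ divides $n$.\footnote{For responses in $[0,1]$ this loses nothing. Set aside fewer than $2k$ samples and add them to the last bag, whose mean the curator never uses. The distortion defined in~\eqref{eq:Delta} changes by at most $4k/n$.}
Proofs for this section are in Appendix~\ref{app:linear}.

\subsection{Measuring the lost covariance}

Encode the split of a block $U$ by a balanced sign vector $s\in\{\pm1\}^U$, extended by zero outside $U$.
For $a\in\R^U$, let
\[
z(a)=\frac{2k-1}{4k^2}\,\ip{s}{a}\ip{s}{y}.
\]
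The curator can compute $z(a)$, because $\ip sy$ is $k$ times the difference of the two bag means.
We write $s_j$ and $z_j$ for these objects at step $j$.

\begin{lemma}[Random split]\label{lem:split}
For every block $U$ and all $a,y\in\R^U$:
\begin{enumerate}
\item[(a)] $\E z(a)=\Cov_U(a,y)$.
\item[(b)] $\Avg_U[a(y-\by)]=\Cov_U(a,y)-z(a)/(2k-1)$.
\item[(c)] $\E z(a)^2\le12\Var_U(a)\Var_U(y)$.
\item[(d)] If $a\in[-1,1]^U$ and $y\in[0,1]^U$, then $\E e^{|z(a)|/4}\le2$, and $\E e^{\eta\ip sa}\le e^{2k\eta^2}$ for all $\eta$.
\end{enumerate}
\end{lemma}

\subsection{Sorting by the lost covariance}

Let $x_i\in\R^d$ be the rows of $X$.
Start with $w_1=0\in\R^d$.
At step $j$, sort the pool by $\ip{w_j}{x_i}$ and cut it into $r_j$ consecutive blocks.
Let $U_j$ be the block on which this score has the smallest range.
Split it, query the two bags, and set
\[
w_{j+1}=w_j+z_j(X),
\]
where $z_j$ is applied to each column of $X$.
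The total running time is $O(n^2(d+\log n)/k)$.

\begin{thm}\label{thm:linear}
Suppose that $\|x_i\|_2\le D$ for all $i$, and let $y\in\R^n$ be arbitrary.
For every $\theta\in\R^d$, with $\sigma_\theta^2=\|y-X\theta\|_2^2/n$, this curator satisfies
\begin{equation}\label{eq:linear}
\E\Big\|\frac1nX^\top(y-\by)\Big\|_2^2\le C\left(\frac{kD^2}{n}\,\sigma_\theta^2+\Big(\frac{kD^2}{n}\Big)^2\|\theta\|_2^2\right).
\end{equation}
\end{thm}

\begin{coro}\label{cor:glm}
Let $\cL(\theta)=\frac1n\sum_i\big(b(x_i^\top\theta)-y_ix_i^\top\theta\big)$ be a canonical GLM loss, possibly plus a regularizer, and let $\bL$ be the same objective with $\by$ in place of $y$.
Suppose that $\cL$ is $\mu$-strongly convex on a closed convex set.
Then the expected squared distance between the minimizers of $\cL$ and $\bL$ on that set is at most $\mu^{-2}$ times the right-hand side of~\eqref{eq:linear}.
\end{coro}

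The corollary does not assume that the responses follow the GLM.
If they do follow a linear model $\theta^*$ with noise level $\sigma$, and $D^2\asymp d$ and $\mu\asymp1$, the bound is $O\big(\sigma^2kd/n+\|\theta^*\|_2^2(kd/n)^2\big)$.

\section{Extension to arbitrary models and losses}\label{sec:general}

Let $\cH\subseteq\{0,1\}^n$ consist of the indicator vectors of the level sets of $\cF$ and of their complements.
Put $\lambda=\log(2nN)$, so that $e^{\lambda}\ge n|\cH|$.
The \emph{distortion} of a bagging is
\begin{equation}\label{eq:Delta}
\Delta=\max_{h\in\cH}\frac1n\,|\ip h{y-\by}|.
\end{equation}
For exact bag means $\ip{\one}{y-\by}=0$, so the absolute value can be dropped.
Proofs for this section are in Appendix~\ref{app:general}.

\begin{lemma}\label{lem:omni}
For every admissible loss and all $f,f'\in\cF$,
\[
\cL(f)-\cL(f')\le\bL(f)-\bL(f')+2\Delta.
\]
\end{lemma}

Hence event-level training has excess loss at most $2\Delta$.
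The lemma compares arbitrary pairs of models.
It therefore also covers approximate minimization, regularizers, and subclasses of $\cF$, all of which may be chosen after the bags are released.

The next curator accesses $\cH$ only through an oracle that maximizes $\ip hw$ over $h\in\cH$ for a given $w\in\R^n$.
This is weighted classification with thresholded models.
The curator follows the perturbed leader~\citep{KV}, with noise only on unused samples, as in random playout~\citep{RSS}.

Let $\sigma=15\sqrt{k\log n}$ and $w_1=0\in\R^n$. Step $j$ is as follows.
\begin{enumerate}
\item Draw $n^2$ independent standard Gaussian vectors $\xi$ supported on $R_j$. For each one, find a maximizer of $\ip h{w_j+\sigma\xi}$. Let $g$ be the average of these maximizers.
\item Sort the pool by $g$, cut it into $r_j$ consecutive blocks, and let $U_j$ be a uniformly random one.
\item Split $U_j$, query the two bags, and set $w_{j+1}=w_j+\ip{s_j}{y}\,s_j$.
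\end{enumerate}

\begin{thm}\label{thm:oracle}
This curator runs in polynomial time with at most $n^3$ oracle calls.
For every $y\in[0,1]^n$ it satisfies $\E\Delta\le C\sqrt{k\lambda\log(n)/n}$.
\end{thm}

\section{Comparison with less adaptive bagging}\label{sec:lower}

Both curators above use a new round for each pair of bags.
We now bound what any curator can do in $T$ rounds.
The hard instances are binary classification problems with the loss $\ell(y,a)=a(\vartheta-y)$, for $a\in\{0,1\}$ and some $\vartheta\in(0,1)$.
Up to a term that depends only on $y$, this loss charges $\vartheta$ for a false positive and $1-\vartheta$ for a false negative.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Let $T\ge1$, $k\ge2$ and $C\log n\le\log N\le n/(Ck)$.
There is a class $\cF$ of binary classifiers with at most $N$ level sets such that, for every $T$-round curator, some $y\in\{0,1\}^n$ and $\vartheta\in(0,1)$ give
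\[
\E\Big[\cL(\hat f)-\min_{f\in\cF}\cL(f)\Big]\ge c\,(k\log N/n)^{\beta_T}.
\]
\end{thm}

For $T=1$, every non-adaptive scheme has constant excess loss on a class of polynomial size, even if it clusters the features.
In contrast, two rounds will give a vanishing excess loss whenever $k\lambda=o(n)$.

The proof is in Appendix~\ref{app:lower}.
The labels have correlation $\delta$ with a hidden member of a random class.
Until about $\log N/\delta^2$ bags have been answered, the curator cannot form bags on which the hidden classifier is nearly constant.
Each bag formed before that time erases a constant fraction of its share of the correlation.
Later bags cannot repair this, because the erased amount is proportional to a within-bag variance and so is nonnegative.
We choose $\delta$ so that a long round begins just before the curator has enough answers.

\section{Algorithm}\label{sec:alg}

We now describe \CovBoost, which matches Theorem~\ref{thm:lower} for every $T$.
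There is no feedback within a round.
The algorithm therefore replays the earlier steps to compute the sorting rules that a fully adaptive curator could have used, and it applies these rules to the current pool.

\paragraph{Partitions.}
For a score $g\in[0,1]^n$ and an integer $K\ge1$, divide $[0,1]$ into $K$ equal intervals.
Let $\pi(g,K)$ be the partition of $[n]$ into \emph{cells} according to the interval containing $g_i$.
For a partition $\pi$, a pool $R$ and a vector $a$, let $a^{\pi,R}\in\R^R$ be obtained by subtracting $\Avg_{S\cap R}[a]$ on each cell $S$.

\paragraph{Drawing a block.}
The procedure $\texttt{Draw}(\pi,R)$ lists the samples of $R$ cell by cell, in a uniformly random order within each cell.
It cuts the list into consecutive blocks of size $2k$ and returns a uniformly random block.
Whatever $\pi$ is, all samples of $R$ are equally likely to be drawn.
So for a vector $a$ fixed before step $u$, the observable quantity
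\begin{equation}\label{eq:zeta}
\zeta_u(a)=\Avg_{U_u}[a]\,\Avg_{U_u}[y]+z_u(a)
\end{equation}
has conditional mean $\Avg_{R_u}[ay]$, by Lemma~\ref{lem:split}(a).
This lets us evaluate a partition other than the one used at step $u$.

\paragraph{Replaying the past.}
The procedure $\texttt{Plan}(J,K)$ uses the answers from steps $1,\dots,J$.
It sets $\eta=\frac1{16}\sqrt{\lambda/J}$ and runs exponential weights on $\cH$. For $u=1,\dots,J$, it computes
\begin{gather*}
p_u(h)\propto\exp\Big(\eta\sum_{u'<u}G_{u'}(h)\Big),\qquad g_u=\sum_{h\in\cH}p_u(h)\,h,\\
\pi_u=\pi(g_u,K),\qquad G_u(h)=\zeta_u(h^{\pi_u,R_u}).
\end{gather*}
It returns the list $\pi_1,\dots,\pi_J$.

\paragraph{Schedule.}
We may assume $M\ge\lambda$, since otherwise Theorem~\ref{thm:upper} is trivial. Let
\begin{equation}\label{eq:schedule}
q=(M/\lambda)^{1/(2^T-1)},\qquad m_t=M\,q^{1-2^{T-t}}\,4^{t-T}\quad(0\le t\le T).
\end{equation}
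Set $J_0=0$ and $J_t=\lfloor m_t\rfloor$ for $t\ge1$, so that $J_T=M$.

\begin{algorithm}[H]
\caption{\CovBoost}
\textbf{Input:} family $\cH$, bag size $k$, number of rounds $T$
\begin{algorithmic}[1]
\STATE $R_1\gets[n]$
\FOR{$t=1$ to $T$}
\FOR{$j=J_{t-1}+1$ to $J_t$}
\STATE $K_j\gets\lceil\sqrt{r_j/\lambda}\,\rceil$
\STATE If $J_{t-1}<\lambda$, let $\pi$ have one cell; otherwise draw $\pi$ uniformly from $\texttt{Plan}(J_{t-1},K_j)$
\STATE $U_j\gets\texttt{Draw}(\pi,R_j)$ and $R_{j+1}\gets R_j\setminus U_j$
\STATE Split $U_j$ uniformly at random into two bags of size $k$
\ENDFOR
\STATE Submit the bags of this round and receive their means
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For every $T\ge1$, $k\ge2$, $\cF$ and $y\in[0,1]^n$, \CovBoost{} satisfies
\[
\Delta\le C\,(k\lambda/n)^{\beta_T}
\]
with probability at least $1-1/n$.
\end{thm}

The proof is in Appendix~\ref{app:alg}.
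Since $\Delta\le1$ always, Lemma~\ref{lem:omni} and Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

\begin{remark}
The $T$-round rate exceeds the fully adaptive rate by a factor of order $(n/(k\log N))^{1/(2^{T+1}-2)}$.
Hence $\log_2\log_2(n/(k\log N))\pm O(1)$ rounds are necessary and sufficient to come within a constant factor of it.
\end{remark}

\section{Label differential privacy}\label{sec:dp}

A mechanism is \emph{$\eps$-label differentially private} if changing one response changes the probability of any set of outputs by a factor of at most $e^\eps$~\citep{CH}.
As in~\citep{JFM}, we use the Laplace mechanism~\citep{DMNS}.
The answer for a bag $B$ is now $(\sum_{i\in B}y_i+\omega_B)/|B|$, where the $\omega_B$ are independent Laplace variables of scale $1/\eps$.
Both the curator and the learner see only these answers, and $\by$, $\bL$ and $\Delta$ are defined from them.

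Each response enters one answer, and the bags depend on the responses only through earlier answers.
Changing one response therefore changes one factor in the density of the transcript, by a ratio of at most $e^\eps$.
So every curator is $\eps$-label differentially private, for any number of rounds.

\begin{thm}\label{thm:dp}
Let $\kappa=k+\eps^{-2}$ and suppose that the answers are perturbed as above.
\begin{enumerate}
\item[(a)] If $4\kappa\lambda\le n$, then \CovBoost{} with retuned parameters satisfies $\E\Delta\le C(\kappa\lambda/n)^{\beta_T}$.
\item[(b)] Theorem~\ref{thm:lower} holds with $\kappa$ in place of $k$ in the range of $N$ and in the bound.
\end{enumerate}
Consequently, for $C\log n\le\log N\le n/(C\kappa)$, the minimax excess loss is $\Theta((\kappa\log N/n)^{\beta_T})$.
\end{thm}

The proof is in Appendix~\ref{app:dp}.
The costs of anonymity and privacy add inside the rate.
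Privacy costs only a constant factor when $k\ge\eps^{-2}$, and all bag sizes $2\le k\le\eps^{-2}$ have the same worst-case rate.

\section*{Conclusion}

Adaptive curation makes bag means a substitute for individual responses, with no prior and no assumption on the data.
We determined the excess loss of event-level training as a function of the sample size, bag size, class size, number of rounds and privacy budget.
Our lower bounds concern event-level training in the worst case over classes and losses, so particular models can have faster rates.
\CovBoost{} enumerates the level sets, and our efficient curators use many rounds.
Whether an oracle-efficient curator can attain the optimal rate for every $T$ remains open.

\appendix

\section{Missing analysis from Section~\ref{sec:linear}}\label{app:linear}

In the analysis of our curators, $\E_j$ denotes expectation conditional on all randomness in steps $1,\dots,j-1$.

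\subsection{Proof of Lemma~\ref{lem:split}}

Part (a) follows from $\E[ss^\top]=\frac{2k}{2k-1}\big(I-\frac1{2k}\one\one^\top\big)$ on $\R^U$.
Part (b) follows from $\by=\frac1{2k}(\one\one^\top+ss^\top)y$ on $U$.

We can generate $s$ by pairing up $U$ uniformly at random and giving the two members of each pair opposite random signs.
Given the pairing, $\ip sa$ is a Rademacher sum with $k$ coefficients $a_i-a_{i'}$.
Their squares sum to at most $4k\Var_U(a)$, so $\E\ip sa^4\le48k^2\Var_U(a)^2$.
Since $|z(a)|\le|\ip sa\ip sy|/(2k)$, the Cauchy--Schwarz inequality gives (c).

For (d), let $Z_1=\ip sa/(2\sqrt k)$ and $Z_2=\ip sy/\sqrt k$.
The same representation gives $\E e^{\eta Z_i}\le e^{\eta^2/2}$, and hence $\E e^{Z_i^2/4}\le\sqrt2$.
Now use $|z(a)|\le(Z_1^2+Z_2^2)/2$ and Cauchy--Schwarz. \qed

\medskip
We use (d) through the following consequence of $e^x\le1+x+x^2e^{|x|}$:
\begin{equation}\label{eq:subexp}
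\E e^{|Z|/4}\le3\quad\Longrightarrow\quad\E e^{\eta(Z-\E Z)}\le e^{C\eta^2}\ \text{ for all }|\eta|\le1/8.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:linear}}

By scaling, assume $D=1$.
Let $c_j=\Cov_{U_j}(X,y)\in\R^d$, $v_j=\Var_{U_j}(y)$ and $V=\sum_j\E v_j$.
Lemma~\ref{lem:split} gives $\E_jz_j(X)=c_j$ and $\E_j\|z_j(X)\|^2\le12v_j$.

The ranges of the score on the $r_j$ blocks sum to at most $2\|w_j\|$.
Its standard deviation on $U_j$ is therefore at most $\|w_j\|/r_j$, which gives $\ip{w_j}{c_j}\le\|w_j\|\sqrt{v_j}/r_j$.
Let $W^2=\max_j\E\|w_j\|^2$.
Expanding $\|w_{j+1}\|^2$, summing over $j$, and using $\sum_jr_j^{-2}\le2$, we get
\[
W^2\le2W\sum_j\frac{\sqrt{\E v_j}}{r_j}+12V\le2W\sqrt{2V}+12V.
\]
Hence $W^2\le CV$. By Lemma~\ref{lem:split}(b),
\[
\frac1{2k}X^\top(y-\by)=\frac{2k-2}{2k-1}\,w_{M+1}-\sum_j\big(z_j(X)-c_j\big).
\]
The last sum is a martingale with second moment at most $12V$.
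Writing $\Gamma^2$ for the left-hand side of~\eqref{eq:linear}, we obtain $\Gamma^2\le CV/M^2$.

It remains to bound $V$.
Parts (a) and (b) with $a=y$ give $\frac1n\E\|y-\by\|^2=\frac{2k-2}{2k-1}\cdot\frac VM\ge\frac{2V}{3M}$.
Also $\|y-\by\|^2=\ip{y-X\theta}{y-\by}+\ip\theta{X^\top(y-\by)}$, which implies
\[
\|y-\by\|^2\le\|y-X\theta\|^2+2\|\theta\|\,\|X^\top(y-\by)\|.
\]
Thus $\Gamma^2\le C(\sigma_\theta^2+\|\theta\|\Gamma)/M$, and so $\Gamma^2\le C(\sigma_\theta^2/M+\|\theta\|^2/M^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:glm}}

Let $e=X^\top(y-\by)/n$, so that $\bL(\theta)=\cL(\theta)+\ip e\theta$.
Let $\theta_1$ and $\theta_2$ minimize $\cL$ and $\bL$, respectively.
By strong convexity, both $\cL(\theta_2)-\cL(\theta_1)$ and $\bL(\theta_1)-\bL(\theta_2)$ are at least $\frac\mu2\|\theta_1-\theta_2\|^2$.
Their sum is $\ip e{\theta_1-\theta_2}$, so $\|\theta_1-\theta_2\|\le\|e\|/\mu$. \qed

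\section{Missing analysis from Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:omni}}

Let $a_0<a_1<\dots<a_m$ be the values taken by $f$ and $f'$ on the data. Then
\[
\ell_1(f(x_i))=\ell_1(a_0)+\sum_{p=1}^m\big(\ell_1(a_p)-\ell_1(a_{p-1})\big)\,\one\{f(x_i)\ge a_p\}.
\]
The coefficients in the sum have total absolute value at most $1$.
So $\cL(f)-\bL(f)$ is within $\Delta$ of $\ell_1(a_0)\ip\one{y-\by}/n$.
The same holds for $f'$, and we subtract.
This argument applies to any $\by\in\R^n$, including noisy answers. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Assume $\lambda\le M$, since otherwise the bound is trivial.
Let $\xi\in\R^n$ be a fresh standard Gaussian vector, and let $\xi_S$ be $\xi$ with the coordinates outside $S$ set to zero. Define
\[
\Psi_j(v)=\E_\xi\max_{h\in\cH}\ip h{w_j+v+\sigma\xi_{R_j}}.
\]
At step $j$, condition on the past, on $g$, and on an independent uniform pairing of each of the $r_j$ blocks.
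For a pair $p=(i,i')$, let $e_p=\one_{\{i\}}-\one_{\{i'\}}$ and $d_p=y_i-y_{i'}$.
For a block $U$, let $\mu_U=\sum_pd_pe_p$, where the sum is over its $k$ pairs.
If $U$ is chosen, then $s_j=\sum_p\chi_pe_p$ with independent uniform signs $\chi_p$, and
\begin{equation}\label{eq:chaos}
w_{j+1}-w_j=\mu_U+\sum_{p\ne p'}\chi_p\chi_{p'}d_{p'}e_p.
\end{equation}

\paragraph{The Gaussian noise dominates the estimation noise.}
We claim that, if $U$ is chosen,
\begin{equation}\label{eq:dominate}
\E_\chi\Psi_{j+1}(0)\le\Psi_j(\mu_U)+16k^2/n^2.
\end{equation}
Let $F(v)=\E_\xi\max_h\ip h{w_j+\mu_U+v+\sigma\xi_{R_j\setminus U}}$.
This function is convex and $1$-Lipschitz in the $\ell_1$ norm, and $\E F(\sigma\xi_U)=\Psi_j(\mu_U)$.

We decouple as in~\citep[Section 6.1]{Ver}.
Let $I$ be a uniformly random subset of the pairs of $U$, and let $Z=\sum_{p\notin I}\chi_pd_p$.
The sum in~\eqref{eq:chaos} equals $\E_I[4Z\sum_{p\in I}\chi_pe_p]$.
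By Jensen's inequality,
\[
\E_\chi\Psi_{j+1}(0)\le\E F\Big(4Z\sum_{p\in I}\chi_pe_p\Big).
\]
Fix $I$ and $Z$.
The signs $(\chi_p)_{p\in I}$ are still uniform, so we may realize them as $\chi_p=\operatorname{sign}\ip\xi{e_p}$.
The conditional mean of $\xi_U$ given these signs is $\pi^{-1/2}\sum_{p\in I}\chi_pe_p$.
By Jensen's inequality again, the conditional expectation of $F$ above is at most $\E F(4\sqrt\pi Z\xi_U)$.

The map $t\mapsto\E F(t\xi_U)$ is even and convex, and $8\sqrt\pi<15$.
So this bound is at most $\Psi_j(\mu_U)$ when $|Z|\le2\sqrt{k\log n}$.
By Hoeffding's inequality, the other case has probability at most $2/n^2$.
In that case we use $F(4Z\sum_{p\in I}\chi_pe_p)\le F(0)+8k^2\le\Psi_j(\mu_U)+8k^2$.
This proves~\eqref{eq:dominate}.

\paragraph{Sorting controls the mean.}
Let $h(\xi)$ be the oracle's maximizer for $w_j+\sigma\xi_{R_j}$, and let $g^*=\E_\xi h(\xi)$.
Put $\Lambda_U=\exp\big(\ip\xi{\mu_U}/\sigma-\|\mu_U\|_2^2/(2\sigma^2)\big)$.
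By a Gaussian change of measure,
\[
\Psi_j(\mu_U)-\Psi_j(0)\le\E_\xi\ip{h(\xi+\mu_U/\sigma)}{\mu_U}=\E_\xi\big[\ip{h(\xi)}{\mu_U}\Lambda_U\big].
\]
Summing over the $r_j$ blocks gives
\[
\sum_U\big(\Psi_j(\mu_U)-\Psi_j(0)\big)\le\sum_U\ip{g^*}{\mu_U}+\E_\xi\max_h\sum_U\ip h{\mu_U}(\Lambda_U-1).
\]
We have $\ip g{\mu_U}\le k(\max_Ug-\min_Ug)$, and these ranges sum to at most $1$.
So the first term is at most $k+\|g-g^*\|_1$, and $\E_j\|g-g^*\|_1\le1$.

The blocks are disjoint, so the variables $\Lambda_U-1$ are independent.
They have mean zero and variance $e^{\|\mu_U\|_2^2/\sigma^2}-1\le1$.
Since $|\ip h{\mu_U}|\le k$, symmetrization and the subgaussian maximal inequality bound the second term by
$2k\sqrt{2\lambda}\,\E\big(\sum_U(\Lambda_U-1)^2\big)^{1/2}\le2k\sqrt{2\lambda r_j}$.

\paragraph{Summing over the steps.}
The block is chosen uniformly, so~\eqref{eq:dominate} now gives
\[
\E_j\Psi_{j+1}(0)\le\Psi_j(0)+Ck\sqrt{\lambda/r_j}+16k^2/n^2.
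\]
Also $\Psi_1(0)\le\sigma\sqrt{2n\lambda}$. Therefore
\[
\E\max_h\ip h{w_{M+1}}=\E\Psi_{M+1}(0)\le C\sqrt{nk\lambda\log n}.
\]
Finally, Lemma~\ref{lem:split}(b) yields
\[
\frac1n\ip h{y-\by}=\Big(1-\frac1k\Big)\frac{\ip h{w_{M+1}}}{n}-\frac1M\sum_j\big(z_j(h)-\Cov_{U_j}(h,y)\big).
\]
Apply~\eqref{eq:subexp} to each summand, with $\eta=\frac18\sqrt{\lambda/M}$.
The last term then has expected maximum over $h$ at most $(\lambda/\eta+C\eta M)/M\le C\sqrt{\lambda/M}$. \qed

\section{Missing analysis from Section~\ref{sec:lower}}\label{app:lower}

In this appendix only, $\lambda=\log(N-2)$.
We choose absolute constants in the following order: $c_1\le1/2$ small, then $C_1$ large, then $C_2$ large.
By the hypothesis of Theorem~\ref{thm:lower}, we may assume that
\[
\lambda\ge C_2\log n,\qquad Q:=\frac{n}{C_1k\lambda}\ge4.
\]
Let $\PP_0$ be the law of the interaction when $y$ is uniform on $\{0,1\}^n$.
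The \emph{record at round $t$} consists of the bags of rounds $1,\dots,t$ and the answers of rounds $1,\dots,t-1$.
Below, the round may be a stopping time, determined by the curator's random seed and the answers received before that round.

\begin{lemma}\label{lem:hard}
Let $\mathcal B\subseteq[1,Q]$ have at most $n$ elements.
There is a class of binary classifiers with at most $N$ level sets that has the following property.
Take any curator, any stopping round, any $b\in\mathcal B$, and any $b'\in[\sqrt{bQ},Q]$.
Let $E$ be the event that the answered bags of the record cover at most $k\lambda b$ samples, while all bags of the record cover more than $k\lambda b'$ samples.
Then for some $y\in\{0,1\}^n$ and $\vartheta\in(0,1)$, the expected excess loss is at least
\[
c\,\Big(\PP_0(E)-\frac1n\Big)\frac{b'}{Q\sqrt b}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $q=Q^{1/(2^T-1)}$, so that $Q^{-\beta_T}=\sqrt{q/Q}$.
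It suffices to prove a lower bound of $c\sqrt{q/Q}$.

Suppose first that $q<4$.
View the curator as submitting one bag per round.
Stop at the first bag that brings the number of covered samples above $k\lambda Q$.
With $b=b'=Q$ we have $\PP_0(E)=1$, and Lemma~\ref{lem:hard} gives $c/\sqrt Q$, as required.

Now suppose that $q\ge4$. For $0\le t\le T$, write $i=T-t$ and let
\[
b_t=Q\,q^{1-2^i}4^i.
\]
Since $i\le2^i-1$, we have $1\le b_t\le Q$.
Moreover $b_0=4^T$, $b_T=Q$, and for $t\ge1$,
\[
b_t/\sqrt{b_{t-1}}=2^{i-1}\sqrt{Qq}\ge\sqrt Q.
\]
In particular $4^T\le n$.
Take the class given by Lemma~\ref{lem:hard} for $\mathcal B=\{b_0,\dots,b_{T-1}\}$.

Let $n_t$ be the number of samples covered in rounds $1,\dots,t$, and let
\[
E_t=\{n_{t-1}\le k\lambda b_{t-1},\ n_t>k\lambda b_t\}.
\]
Since $n_0=0$ and $n_T=n>k\lambda b_T$, some $E_t$ always occurs.
Hence some $t$ has $\PP_0(E_t)\ge2^{-i-1}$.
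As $2^{-i-1}\ge2^{-T}\ge2/n$, we get $\PP_0(E_t)-1/n\ge2^{-i-2}$.
Lemma~\ref{lem:hard} with $(b,b')=(b_{t-1},b_t)$ gives the bound
$c\,2^{-i-2}\,2^{i-1}\sqrt{q/Q}=\frac c8\sqrt{q/Q}$. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

Let $\delta=c_1/\sqrt b$ and $v=2y-\one$.
For $h\in\{\pm1\}^n$, let $\PP_h$ be the law under which the $v_i$ are independent signs with means $\delta h_i$.
Write $\E_{\rm cube}$ for the average over all $h\in\{\pm1\}^n$.

\paragraph{Likelihood ratios.}
Let $Z_B$ be the answer for a bag $B$, and write $h_I=\prod_{i\in I}h_i$.
The likelihood ratio of this answer under $\PP_h$ against $\PP_0$ is
\[
\Lambda_B(h)=\E_0\Big[\prod_{i\in B}(1+\delta h_iv_i)\,\Big|\,Z_B\Big]=\sum_{I\subseteq B}\delta^{|I|}h_I\,\E_0[v_I\mid Z_B].
\]
Thus $\E_{\rm cube}\Lambda_B=1$, and $W_B:=\E_{\rm cube}\Lambda_B^2$ satisfies
\begin{equation}\label{eq:W}
\E_0W_B=\sum_{I\subseteq B}\delta^{2|I|}\,\E_0\big[\E_0[v_I\mid Z_B]^2\big].
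\end{equation}
By symmetry, $\E_0[v_I\mid Z_B]$ is the average of $v_{I'}$ over all $I'\subseteq B$ with $|I'|=|I|$.
Its second moment is $\binom{|B|}{|I|}^{-1}$.
Since $|B|\ge k$, it follows that
\begin{equation}\label{eq:perbag}
\E_0W_B\le\sum_{r\ge0}\delta^{2r}\le1+2\delta^2\le\exp(C_0\delta^2|B|/k)
\end{equation}
for an absolute constant $C_0$.

The bags are disjoint, and each is determined by the seed and earlier answers.
So, for every seed, a record $\rho$ has likelihood ratio $\Lambda_\rho(h)=\prod_B\Lambda_B(h)$, where the product is over its answered bags.
Disjointness also gives $\E_{\rm cube}\Lambda_\rho=1$ and $\E_{\rm cube}\Lambda_\rho^2=\prod_BW_B$.
By~\eqref{eq:perbag}, the running product of the factors $W_Be^{-C_0\delta^2|B|/k}$ is a nonnegative supermartingale under $\PP_0$.
Optional stopping gives, for small $c_1$,
\begin{equation}\label{eq:second}
\E_0\big[\one_E\,\E_{\rm cube}\Lambda_\rho^2\big]\le e^{C_0\delta^2\lambda b}\le e^{\lambda/200}.
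\end{equation}

\paragraph{Within-bag variance.}
Let $n_\rho$ be the number of samples in all bags of $\rho$, and let
\[
V_\rho(h)=\sum_{B\in\rho}|B|\Var_B(h).
\]
Every bag has at least two samples, so we can find at least $n_\rho/3$ disjoint pairs, each inside a bag.
A pair with $h_i\ne h_{i'}$ contributes at least $2$ to $V_\rho(h)$.
By Hoeffding's inequality, $V_\rho(h)<n_\rho/6$ on at most a fraction $e^{-n_\rho/24}$ of the cube.
Define
\[
\Phi_\rho(h)=\Lambda_\rho(h)\,\one\{\Lambda_\rho(h)\le e^{\lambda/50},\ V_\rho(h)\ge n_\rho/6\}.
\]
On $E$ we have $n_\rho\ge2\lambda$, and therefore
\begin{equation}\label{eq:Phi}
\E_{\rm cube}\Phi_\rho\ge1-e^{-\lambda/50}\,\E_{\rm cube}\Lambda_\rho^2-e^{\lambda/50-\lambda/12}.
\end{equation}

\paragraph{The class.}
Let $H$ consist of $e^\lambda=N-2$ independent uniform points of the cube.
With positive probability it has both of the following properties.
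\begin{enumerate}
\item[(H1)] For every $b\in\mathcal B$ and every possible record $\rho$, the average of $\Phi_\rho$ over $H$ is at least $\E_{\rm cube}\Phi_\rho-e^{-\lambda/4}$.
\item[(H2)] Every $h\in H$ has between $0.4n$ and $0.6n$ positive entries. For any two members $h,h'$, at least $n/5$ indices have $h'_i=1$ and $h_i=-1$.
\end{enumerate}
Indeed, for each $b$ there are at most $(n+2)^{2n}$ functions $\Phi_\rho$, and they take values in $[0,e^{\lambda/50}]$.
By Hoeffding's inequality, (H1) fails with probability at most $n(n+2)^{2n}\exp(-2e^{0.46\lambda})$.
Similarly, (H2) fails with probability at most $3e^{2\lambda-n/200}$.
Both are less than $1/2$ when $C_1$ and $C_2$ are large.

Fix such an $H$.
Let $\cF$ consist of the zero classifier and the classifiers $f_h=(\one+h)/2$ for $h\in H$, on the features $x_i=i$.
It has at most $N$ level sets.

Let $\PP$ be the law obtained by drawing $h$ uniformly from $H$ and then following $\PP_h$.
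By a change of measure, (H1), \eqref{eq:second} and~\eqref{eq:Phi},
\begin{align}
\PP\big(E,\ V_\rho(h)\ge n_\rho/6\big)&\ge\E_0\Big[\one_E\,\frac1{|H|}\sum_{h\in H}\Phi_\rho(h)\Big]\notag\\
&\ge\PP_0(E)-e^{-\lambda/4}-e^{-3\lambda/200}-e^{\lambda/50-\lambda/12}\ge\PP_0(E)-\frac1{2n}.\label{eq:event}
\end{align}

\paragraph{The excess loss.}
Set
\[
\gamma=\frac{\delta k\lambda b'}{100n}=\frac{c_1}{100C_1}\cdot\frac{b'}{Q\sqrt b},\qquad\vartheta=\frac{1+\delta}2-2\gamma.
\]
Then $\gamma\le\delta/100$.
Since $b'\ge\sqrt{bQ}$, we also have
\begin{equation}\label{eq:gamma}
n\gamma\ge\frac{c_1}{100}\sqrt{C_2/C_1}\,\sqrt{nk\log n}.
\end{equation}
Let $V(h)=\sum_B|B|\Var_B(h)$, where the sum is over all bags of the final partition.
Its terms are nonnegative, so $V(h)\ge V_\rho(h)$.
We claim that the following three statements hold together with $\PP$-probability at least $1-1/(2n)$:
\begin{enumerate}
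\item[(i)] $\bL(f_h)-\cL(f_h)\ge\delta V(h)/(4n)-\gamma$;
\item[(ii)] $-\frac32\gamma\le\cL(f_h)\le-\frac12\gamma$;
\item[(iii)] $\cL(f_{h'})\ge0$ for every $h'\in H\setminus\{h\}$.
\end{enumerate}
For (i), write
\[
n\big(\bL(f_h)-\cL(f_h)\big)=\ip{f_h}{y-\by}=\frac\delta4V(h)+\frac14\sum_B\sum_{i\in B}(h_i-\Avg_B[h])(v_i-\delta h_i).
\]
Given $h$, reveal the labels of each bag one at a time after the bag is chosen.
The last term is then a martingale with $n$ increments bounded by $1$.
Azuma's inequality and~\eqref{eq:gamma} show that (i) fails with probability at most $n^{-2}$ when $C_2$ is large.

For (ii), the mean of $\cL(f_h)$ lies in $[-1.2\gamma,-0.8\gamma]$ by (H2).
Hoeffding's inequality and~\eqref{eq:gamma} again give a failure probability of at most $n^{-2}$.

For (iii), the mean of $\cL(f_{h'})$ is at least $\delta/5-2\gamma\ge\delta/6$ by (H2).
So (iii) fails with probability at most $e^{\lambda-n\delta^2/18}$.
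Since $n\delta^2\ge c_1^2C_1k\lambda$, this is at most $e^{-\lambda}$ when $C_1$ is large. The claim follows.

On the event in~\eqref{eq:event} we have $\delta V(h)/(4n)\ge4\gamma$.
Then (i) and (ii) give $\bL(f_h)\ge\frac32\gamma>0=\bL(0)$, so the learner does not return $f_h$.
By (iii), every other member of $\cF$ has nonnegative true loss, while $\cL(f_h)\le-\gamma/2$.
The excess loss is therefore at least $\gamma/2$ with probability at least $\PP_0(E)-1/n$.
The resulting bound on its expectation holds on average over $y$, and hence for some fixed $y$. \qed

\section{Missing analysis from Section~\ref{sec:alg}}\label{app:alg}

Define the within-cell covariance
\[
A(\pi,R;h)=\Avg_R[h^{\pi,R}y]=\sum_{S\in\pi}\frac{|S\cap R|}{|R|}\Cov_{S\cap R}(h,y).
\]
It is linear in $h$, and $|A|\le1$ for $h\in[0,1]^n$.
Let $d_j(h)=\Avg_{U_j}[h(y-\by)]$, so that $\Delta=\max_h\frac1M\sum_jd_j(h)$.

We consider $\texttt{Plan}(J,K)$ for all integers $\lambda\le J\le M$ and $1\le K\le M$, whether or not the algorithm calls it.
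For fixed $(J,K)$, the weights $p_u$ and the partition $\pi_u$ depend only on steps $1,\dots,u-1$.
The next three lemmas show that $A$ governs the distortion, that the planned partitions make $A$ small on past pools, and that $A$ changes little as the pool shrinks.

\begin{lemma}\label{lem:draw}
If step $j$ uses a partition $\pi$ with at most $K$ cells, then for all $h\in\cH$,
\[
\E_j[d_j(h)\mid\pi]\le(1-1/k)\,A(\pi,R_j;h)+3K/r_j.
\]
\end{lemma}

\begin{lemma}\label{lem:plan}
With probability at least $1-1/(3n)$, for all $J$, $K$ and $h\in\cH$, the output of $\texttt{Plan}(J,K)$ satisfies
\[
\frac1J\sum_{u=1}^JA(\pi_u,R_u;h)\le\frac1K+C\sqrt{\lambda/J}.
\]
\end{lemma}

\begin{lemma}\label{lem:drift}
With probability at least $1-1/(3n)$, for all $J$, $K$, $u\le J<j\le M$ and $h\in\cH$, the output of $\texttt{Plan}(J,K)$ satisfies
\[
|A(\pi_u,R_j;h)-A(\pi_u,R_u;h)|\le C\big(\sqrt{\lambda/r_j}+K\lambda/r_j\big).
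\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

Assume the events of Lemmas~\ref{lem:plan} and~\ref{lem:drift}.
We claim that every step $j$ of round $t$ and every $h\in\cH$ satisfy
\begin{equation}\label{eq:step}
\E_jd_j(h)\le C\big(\sqrt{\lambda/m_{t-1}}+\sqrt{\lambda/r_j}\big).
\end{equation}
Since $|d_j|\le1$, this is trivial if $r_j<\lambda$ or $m_{t-1}\le2\lambda$.
That includes $t=1$, because $m_0=4^{-T}\lambda$.
Otherwise $J_{t-1}\ge m_{t-1}/2\ge\lambda$, and both $1/K_j$ and $K_j\lambda/r_j$ are at most $2\sqrt{\lambda/r_j}$.
Average Lemma~\ref{lem:draw} over the choice of $\pi$, replace $R_j$ by $R_u$ using Lemma~\ref{lem:drift}, and apply Lemma~\ref{lem:plan}.
This gives~\eqref{eq:step}.

Round $t$ has at most $m_t$ steps, and~\eqref{eq:schedule} gives
\[
m_t\sqrt{\lambda/m_{t-1}}=2^{1-(T-t)}\sqrt{M\lambda q}.
\]
These terms sum to at most $4\sqrt{M\lambda q}$.
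Also $\sum_j\sqrt{\lambda/r_j}\le2\sqrt{M\lambda}$.
By Azuma's inequality and a union bound, with probability at least $1-1/(3n)$ we have $\sum_j(d_j(h)-\E_jd_j(h))\le C\sqrt{M\lambda}$ for all $h$.
Since $q\ge1$, we conclude that
\[
\Delta\le C\sqrt{\lambda q/M}=C(\lambda/M)^{\beta_T}
\]
with probability at least $1-1/n$. \qed

\subsection{Proof of Lemma~\ref{lem:draw}}

A cell $S$ with $n_S$ samples in $R_j$ contains $t_S$ whole blocks, where $n_S/(2k)-2\le t_S\le n_S/(2k)$.
Each such block $U$ is a uniform $2k$-subset of $S\cap R_j$.
The sample covariance is unbiased under sampling without replacement, so
\[
\E\Cov_U(h,y)=\frac{2k-1}{2k}\cdot\frac{n_S}{n_S-1}\,\Cov_{S\cap R_j}(h,y).
\]
The weight $t_Sn_S/(n_S-1)$, read as $0$ when $t_S=0$, is within $2$ of $n_S/(2k)$.
Fewer than $K$ blocks meet more than one cell, and all covariances are at most $1$ in absolute value.
Hence $\E_j[\Cov_{U_j}(h,y)\mid\pi]$ is within $3K/r_j$ of $\frac{2k-1}{2k}A(\pi,R_j;h)$.
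By Lemma~\ref{lem:split}, the mean of $d_j(h)$ given $U_j$ is $\frac{2k-2}{2k-1}\Cov_{U_j}(h,y)$. \qed

\subsection{Proof of Lemma~\ref{lem:plan}}

Fix $(J,K)$ and write $A_u(h)=A(\pi_u,R_u;h)$.
By the observation after~\eqref{eq:zeta}, $\E_uG_u(h)=A_u(h)$.
Also $|G_u(h)|\le1+|z_u(h^{\pi_u,R_u})|$.
So Lemma~\ref{lem:split}(d) and~\eqref{eq:subexp} give
\begin{equation}\label{eq:mgf}
\E_ue^{\alpha(G_u(h)-A_u(h))}\le e^{C\alpha^2}\qquad\text{for }|\alpha|\le1/8.
\end{equation}
The score $g_u$ varies by at most $1/K$ on each cell of $\pi_u$. By linearity,
\[
\sum_hp_u(h)A_u(h)=\Avg_{R_u}[g_u^{\pi_u,R_u}y]\le1/K.
\]
Let $P_u=\sum_h\exp(\eta\sum_{u'\le u}G_{u'}(h))$.
Using~\eqref{eq:mgf} and $e^{\eta A_u(h)}\le1+\eta A_u(h)+\eta^2$, we get
\[
\E_uP_u=P_{u-1}\sum_hp_u(h)\,\E_ue^{\eta G_u(h)}\le P_{u-1}\,e^{\eta/K+C\eta^2}.
\]
So $\E P_J\le e^{\lambda+\eta J/K+C\eta^2J}$.
Inequality~\eqref{eq:mgf} also gives $\E\sum_h\exp\big(\eta\sum_u(A_u(h)-G_u(h))\big)\le e^{\lambda+C\eta^2J}$.
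By Markov's inequality, except with probability $2e^{-3\lambda}$, all $h$ satisfy
\[
\sum_uG_u(h)\le\frac JK+\frac{4\lambda}\eta+C\eta J,\qquad\sum_u\big(A_u(h)-G_u(h)\big)\le\frac{4\lambda}\eta+C\eta J.
\]
Add these, substitute $\eta$, and take a union bound over the at most $n^2$ pairs $(J,K)$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

We first prove a Bernstein inequality for the pool.
Let $u<j$, and let $a\in[0,1]^{R_u}$ be determined before step $u$.
For $u\le l\le j$, let $Y_l=\Avg_{R_l}[a]$. Then
\[
Y_{l+1}-Y_l=\big(Y_l-\Avg_{U_l}[a]\big)/r_{l+1}.
\]
Given the past, $\Avg_{U_l}[a]$ lies in $[0,1]$ and has mean $Y_l$, so its variance is at most $Y_l$.
Hence
\[
\E_le^{\alpha Y_{l+1}}\le\exp\big((\alpha+\alpha^2/r_{l+1}^2)\,Y_l\big)\qquad\text{for }|\alpha|\le r_{l+1}.
\]
Take $|\alpha|\le r_j/8$, and define $\alpha_j=\alpha$ and $\alpha_l=\alpha_{l+1}+\alpha_{l+1}^2/r_{l+1}^2$ for $l<j$.
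Since $\sum_{r\ge r_j}r^{-2}\le2/r_j$, backward induction gives $\alpha\le\alpha_l\le\alpha+8\alpha^2/r_j$ and $|\alpha_l|\le2|\alpha|$.
Iterating the last display yields $\E_ue^{\alpha(Y_j-Y_u)}\le\exp(8\alpha^2Y_u/r_j)$.

Now let $a\in[-1,1]^{R_u}$, and apply Chernoff's bound to its positive and negative parts.
With $\tau=\lambda/r_j$, we get
\begin{equation}\label{eq:bern}
\big|\Avg_{R_j}[a]-\Avg_{R_u}[a]\big|\le C\big(\sqrt{\tau\Avg_{R_u}|a|}+\tau\big),
\end{equation}
except with probability $4e^{-8\lambda}$.

Fix $(J,K,u,j,h)$, and put $\phi=h^{\pi_u,R_u}$ and $\psi=y^{\pi_u,R_u}$.
Apply~\eqref{eq:bern} to $\phi\psi$, and to $\one_S$, $\phi\one_S$ and $\psi\one_S$ for each cell $S$ of $\pi_u$.
Over all tuples, the total failure probability is at most $16n^5|\cH|e^{-8\lambda}\le1/(3n)$.

Let $w_S=\Avg_{R_u}[\one_S]$ and $w'_S=\Avg_{R_j}[\one_S]$.
Subtracting constants on a cell does not change the covariance on that cell, so
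\[
A(\pi_u,R_j;h)=\Avg_{R_j}[\phi\psi]-\sum_{S:\,w'_S>0}\frac{\Avg_{R_j}[\phi\one_S]\,\Avg_{R_j}[\psi\one_S]}{w'_S}.
\]
The first term is within $C(\sqrt\tau+\tau)$ of $\Avg_{R_u}[\phi\psi]=A(\pi_u,R_u;h)$.

For the sum, inequality~\eqref{eq:bern} for $\one_S$ implies $w_S\le2w'_S+C\tau$.
Since $\Avg_{R_u}[\phi\one_S]=0$ and $|\phi|\le1$,
\[
\big|\Avg_{R_j}[\phi\one_S]\big|\le\min\big\{w'_S,\ C(\sqrt{w'_S\tau}+\tau)\big\}\le C\sqrt{w'_S\tau}.
\]
The same holds for $\psi$.
So each of the at most $K$ terms of the sum has absolute value at most $C\tau$. \qed

\section{Missing analysis from Section~\ref{sec:dp}}\label{app:dp}

\subsection{Proof of Theorem~\ref{thm:dp}(a)}

Let $\nu^2=\kappa/k$, so that $\nu^2\lambda\le M$.
Run \CovBoost{} on the noisy answers with two changes.
Use $\nu^2\lambda$ in place of $\lambda$ in the definition of $q$, and use $\eta=\frac1{16\nu}\sqrt{\lambda/J}$ in \texttt{Plan}.

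Let $\omega_u^+$ and $\omega_u^-$ be the noise variables of step $u$.
Condition on the absolute values of all noise variables. Their signs remain independent and uniform.
Put $\nu_u^2=1+((\omega_u^+)^2+(\omega_u^-)^2)/k$, whose unconditional mean is at most $4\nu^2$.
The noise adds the following term to $\zeta_u(a)$:
\[
\frac{\Avg_{U_u}[a]}{2k}(\omega_u^++\omega_u^-)+\frac{2k-1}{4k^2}\ip{s_u}a(\omega_u^+-\omega_u^-).
\]
Average first over $s_u$, using Lemma~\ref{lem:split}(d), and then over the two signs.
For $a\in[-1,1]^{R_u}$, the moment generating function of this term is at most $e^{C\alpha^2\nu_u^2}$ for every $\alpha$.
By Cauchy--Schwarz, \eqref{eq:mgf} now holds for $|\alpha|\le1/16$ with right-hand side $e^{C\alpha^2\nu_u^2}$.

The proof of Lemma~\ref{lem:plan} therefore gives the bound
\[
\frac1K+C\Big(\frac\lambda{\eta J}+\frac\eta J\sum_{u\le J}\nu_u^2\Big),
\]
whose mean over the absolute values is at most $1/K+C\sqrt{\nu^2\lambda/J}$.
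Lemmas~\ref{lem:draw} and~\ref{lem:drift} are unchanged, with $d_j$ defined by the exact bag means.
Summing over steps as in the proof of Theorem~\ref{thm:upper} and taking expectations, the distortion of the exact means is at most $C(\nu^2\lambda/M)^{\beta_T}+1/n$ on average.

Using the noisy answers as labels adds at most $\frac1n\max_h|\sum_B\Avg_B[h]\,\omega_B|$ to the distortion.
Given the absolute values, each of these sums is a martingale with increments bounded by $|\omega_B|$.
The added term thus has expectation at most $C\sqrt{\lambda M}/(\eps n)\le C\sqrt{\kappa\lambda/n}$.
Since $\beta_T\le1/2$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:dp}(b)}

We repeat Appendix~\ref{app:lower} with $\kappa$ in place of $k$ in the definitions of $Q$, $E$, $E_t$ and $\gamma$.
The form of the answers matters in three places.

\paragraph{The number of records.}
A Laplace variable is the difference of two independent exponential variables.
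The integer and fractional parts of an exponential variable are independent.
So the noisy sum equals $Z_B=Y_B+\Gamma_B$ plus independent noise, where $Y_B=\sum_{i\in B}y_i$ and $\PP(\Gamma_B=m)\propto e^{-\eps|m|}$ for $m\in\mathbb Z$.
For the change of measure, we treat $Z_B$ as the answer and the remaining noise as part of the seed.
The function $\Lambda_B$ is the same for all $Z_B\le0$, and the same for all $Z_B\ge|B|$.
So there are still at most $(n+2)^{2n}$ functions $\Phi_\rho$ for each $b$.

\paragraph{The second moment.}
Identity~\eqref{eq:W} still holds.
By Jensen's inequality, the noise does not increase any of its terms, so $\E_0W_B\le1+2\delta^2$.
For a second bound, let $Y'_B$ be an independent copy of $Y_B$.
Parseval's identity and convexity of the $\chi^2$ divergence give
\[
\sum_{\emptyset\ne I\subseteq B}\E_0\big[\E_0[v_I\mid Z_B]^2\big]=\E_0\,\chi^2\big(\PP_{Z_B\mid v}\,\big\|\,\PP_{Z_B}\big)\le\E_0\big(e^{\eps|Y_B-Y'_B|}-1\big)^2.
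\]
The variable $Y_B-Y'_B$ is subgaussian with variance proxy $|B|/2$.
So the right-hand side is at most $C\eps^2|B|$ when $\eps^2|B|\le1$.
Combining the two bounds and using $|B|\ge k$, we obtain
\[
\E_0W_B\le1+C\delta^2\min\{1,\eps^2|B|\}\le\exp(C_0\delta^2|B|/\kappa).
\]
This replaces~\eqref{eq:perbag}, and~\eqref{eq:second} follows as before.

\paragraph{The released labels.}
In statement (i), the quantity $\ip{f_h}{y-\by}$ gains the term $-\sum_B\Avg_B[f_h]\,\omega_B$.
Each $\omega_B$ is independent of $h$ and of the history up to the choice of $B$, and $\E e^{\alpha\omega_B}\le e^{2\alpha^2/\eps^2}$ for $|\alpha|\le\eps/2$.
By Chernoff's bound, this term has absolute value at most $C\sqrt{n\log n}/\eps\le C\sqrt{n\kappa\log n}$, except with probability $n^{-2}$.
Inequality~\eqref{eq:gamma} now holds with $\kappa$ in place of $k$, so (i) remains valid when $C_2$ is large.
Statements (ii) and (iii) do not involve the noise, and $\bL(0)=0$ still holds.
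The rest of the proof is unchanged. \qed

\end{document}
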